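# CONVERGENCE CURVES OF THE CONJUGATE RESIDUAL METHOD AND THE CONDITION NUMBERS THEY REQUIRE

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Luenberger's method of conjugate residuals [1] solves

$$Ax=b,\tag{1.1}$$

where $A$ is real, symmetric and nonsingular but may be indefinite. In exact arithmetic, which we assume throughout, its iterates are those of MINRES [2]. It was designed for the problem of minimizing

$$(u,Qu)-2(c,u)\quad\text{subject to}\quad Bu=d,\tag{1.2}$$

with $Q$ positive definite and $B$ having $m$ independent rows. The Lagrange equations of this problem have the matrix

$$A=\begin{bmatrix}Q&B^t\\ B&0\end{bmatrix}.\tag{1.3}$$

Let $r_k=b-Ax_k$ and $E_k=\|r_k\|^2$. The $E_k$ never increase. A step makes no progress when its residual is singular, that is, when $(r_k,Ar_k)=0$, and it is shown in [1] that this cannot happen twice in succession. We ask for the full quantitative form of that fact. *Given the whole sequence $E_1,E_2,\dots$, how large must the condition number of $A$ be, and how does the answer depend on the number of constraints?*

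Prescribed convergence has a long history. For conjugate gradients it goes back to Hestenes and Stiefel [3]; see also [4]. The work closest to ours is that of Greenbaum and Strakoš [5], who studied the matrices that generate the same residual spaces. They showed that one of these is always unitary, and they also constructed Hermitian ones. Thus, without symmetry, a convergence curve says nothing about the condition number. By [6] it says nothing about the eigenvalues either, although special structure can restrict it [7]. For a symmetric matrix of condition number $\kappa$, the standard restrictions are the Chebyshev bounds [8, § 3.1]. We know of no earlier converse to them, and we shall see that they do not suffice.

We prove that for every $k$ with $E_k>0$,

$$E_k\sum_{\substack{j=k-2,\,k-4,\dots\\ j\ge1}}\frac1{E_j-E_{j+2}}\le\frac14\Big(\kappa-\frac1\kappa\Big)^2.\tag{1.4}$$

Up to a constant factor in $\kappa$, there is no other restriction. Every nonincreasing, terminating sequence that satisfies (1.4) is produced by a symmetric matrix of condition number at most $8\kappa+7$. More precisely, the least condition number lies between $K$ and $4K+3$, where $K$ is the larger of the norms of two explicit triangular matrices (§ 3).

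For strictly decreasing sequences we also determine, within absolute constant factors, the least condition number among problems (1.2) with exactly $m$ constraints (§§ 4, 5). For example, let $0<\varepsilon\le\frac12$ and $n\ge1/\varepsilon$. To produce $E_k=(1-\varepsilon)^{k-1}$ for $k\le n$ and then terminate, the necessary and sufficient order of the condition number is

$$\frac1\varepsilon\max\Big\{1,\ \min\Big\{\frac1\varepsilon,\frac n{m+1}\Big\}\Big\}.\tag{1.5}$$

The positive definite case, Theorem 1, is a form of the optimal scaling theorem of Forsythe and Straus [9]. We include it as a tool and do not claim it as new. We also use the classical description of inverses of tridiagonal matrices [10] and the weighted Hardy inequality [11]. The device of describing a signed weight through its primitive comes from the theory of indefinite strings; see [12].

**2. The matrices that generate a given curve.**

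DEFINITION. A *curve* of length $n$ is a sequence $E_1\ge\dots\ge E_n>0$, continued by $E_k=0$ for $k>n$. It is *strictly decreasing* if $E_1>\dots>E_n$. A symmetric nonsingular matrix, of any order, *generates* the curve if $\|r_k\|^2=E_k$ for all $k$, for some choice of $r_1$.

We write $\operatorname{cond}A=\|A\|\,\|A^{-1}\|$, and brackets denote linear span. We need only one fact about the method: $r_{k+1}$ is the component of $r_1$ orthogonal to $[Ar_1,\dots,A^kr_1]$ (see [1, Theorem 2]). For $1\le k\le n$ put

$$\Delta_k=E_k-E_{k+1},\qquad D_k=E_k-E_{k+2},\qquad y_k=\sqrt{\Delta_k},\qquad s_k=\sum_{j=k}^ny_je_j,$$

where the $e_j$ are the coordinate vectors of $\mathbb R^n$. Put $s_k=0$ for $k>n$. Then $(s_j,s_k)=E_{\max(j,k)}$.

LEMMA 1. (a) *If $A$ generates $E$, the residuals lie in an invariant subspace having an orthonormal basis in which $r_k=s_k$ and $A$ is an irreducible tridiagonal matrix $J$ with $Js_1\in[e_1]$.*

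(b) *Every symmetric, nonsingular, irreducible tridiagonal $J$ of order $n$ with $Js_1\in[e_1]$ generates $E$.*

(c) *The residuals satisfy $(r_j,Ar_k)=0$ for $j\ne k$, and $(Ar_j,Ar_k)=0$ for $|j-k|\ge2$.*

*Proof.* For (a), orthonormalize $Ar_1,\dots,A^nr_1$. These vectors span the invariant subspace generated by $r_1$, and the Lanczos recurrence gives $J$. The residual $r_{k+1}$ is obtained from $r_1$ by deleting its first $k$ coordinates. The coordinates are therefore $\pm y_k$, and the signs can be absorbed in the basis.

For (b), note that $[Js_1,\dots,J^ks_1]=[e_1,\dots,e_k]$.

For (c), we have $Js_k\in[e_{k-1},\dots,e_n]$ and also $Js_k=Js_1-J(s_1-s_k)\in[e_1,\dots,e_k]$. Hence $Js_k\in[e_{k-1},e_k]$, with $e_0=0$, and both relations follow.

It is convenient to describe $J$ through its inverse. For $w\in\mathbb R^n$, let $G(w)$ be the symmetric matrix whose $(j,l)$ entry is $w_jy_l$ for $j\le l$.

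LEMMA 2. (a) *Suppose that no $w_k$ vanishes. Put $z_k=y_k/w_k$ and $z_{n+1}=0$, and suppose that $z_k\ne z_{k+1}$ for all $k$. Then $G(w)$ has the inverse*

$$J=\sum_{k=1}^n\frac{q_kq_k^t}{z_k-z_{k+1}},\qquad q_k=\frac{e_k}{w_k}-\frac{e_{k+1}}{w_{k+1}}\ \ (k<n),\qquad q_n=\frac{e_n}{w_n},\tag{2.1}$$

*and $J$ generates $E$.*

(b) *Let $E$ be strictly decreasing. Write $w_k=y_k\psi_k$, $\psi_0=0$ and $\gamma_k=\psi_k-\psi_{k-1}$. Then $G(w)=\sum\gamma_ks_ks_k^t$. If no $\gamma_k$ vanishes, its inverse $J$ is tridiagonal, generates $E$, and has entries*

$$J_{kk}=\frac1{\Delta_k}\Big(\frac1{\gamma_k}+\frac1{\gamma_{k+1}}\Big),\qquad J_{k-1,k}=\frac{-1}{\gamma_ky_{k-1}y_k},\tag{2.2}$$

*where $1/\gamma_{n+1}=0$. It has as many negative eigenvalues as there are negative $\gamma_k$. Every $J$ of Lemma* 1(a) *has this form.*

*Proof.* For (a), let $\bar w_k=\sum_{j\le k}w_je_j$. Comparing entries gives $G(w)=\sum(z_k-z_{k+1})\bar w_k\bar w_k^t$, and the $q_k$ are the basis dual to the $\bar w_k$. This proves (2.1). The first column of $G(w)$ is $w_1s_1$, so Lemma 1(b) applies.

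The same argument proves (b). The basis dual to the $s_k$ consists of $e_1/y_1$ and the vectors $e_k/y_k-e_{k-1}/y_{k-1}$. The count of negative eigenvalues is Sylvester's law of inertia. The last assertion follows from Lemma 1(c), with $1/\gamma_k=(s_k,Js_k)$.

We use Hardy's inequality in the following form [11]. For nonnegative sequences $\alpha$ and $\beta$, the lower triangular matrix with entries $\alpha_l\beta_j$, $j\le l$, has norm at most

$$2\max_i\Big(\sum_{l\ge i}\alpha_l^2\Big)^{1/2}\Big(\sum_{j\le i}\beta_j^2\Big)^{1/2}.\tag{2.3}$$

Define a norm on $\mathbb R^n$ by $N(w)^2=\max_iE_i\sum_{j\le i}w_j^2$. Then

$$N(w)\le\|G(w)\|\le4N(w).\tag{2.4}$$

The first inequality comes from the rank one submatrices with rows $j\le i$ and columns $l\ge i$. The second comes from applying (2.3) to the two triangular parts.

**3. The least condition number.** Let $F$ be a strictly decreasing curve with decrements $\delta_j=F_j-F_{j+1}$. Define the lower triangular matrix $X(F)$ by

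$$X_{jj}=1,\qquad X_{lj}=2\sqrt{\delta_l/\delta_j}\quad(l>j).$$

LEMMA 3. *The singular values of $X=X(F)$ lie in $[\|X\|^{-1},\|X\|]$. If $M$ is positive definite and there are $M$-orthogonal vectors $r_j$ with $(r_j,r_l)=F_{\max(j,l)}$, then $\operatorname{cond}M\ge\|X\|^2$.*

*Proof.* Take any vectors with these inner products, and let the vector after the last be zero. The vectors $(r_j-r_{j+1})/\sqrt{\delta_j}$ form an orthonormal basis of their span. In that basis,

$$(r_j+r_{j+1})/\sqrt{\delta_j}\quad\text{is the }j\text{th column of }X.\tag{3.1}$$

Hence the map $R$ defined by $Rr_j=(-1)^jr_j$ has the matrix $X\Omega$, where $\Omega=\operatorname{diag}((-1)^j)$. Since $R^2=I$, we have $X^{-1}=\Omega X\Omega$, which proves the first assertion. If the $r_j$ are $M$-orthogonal, then $R$ preserves $(x,Mx)$, so $\|R\|^2\le\operatorname{cond}M$.

THEOREM 1. *The least condition number of a positive definite matrix generating a strictly decreasing curve $E$ is $\|X(E)\|^2$.*

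*Proof.* The lower bound follows from Lemmas 1(c) and 3. By (3.1),

$$\tfrac12(I+XX^t)=\sum_j\Delta_j^{-1}\big(s_js_j^t+s_{j+1}s_{j+1}^t\big).$$

By Lemma 2(b), the inverse of this matrix generates $E$. Its condition number is at most $(1+\|X\|^2)/(1+\|X\|^{-2})=\|X\|^2$.

We now drop definiteness.

DEFINITION. A curve is *admissible* if $D_k>0$ for $1\le k\le n$. For such a curve, $K=K(E)$ is the larger of $\|X(E_1,E_3,\dots)\|$ and $\|X(E_2,E_4,\dots)\|$. The second is omitted if $n=1$. Note that $K\ge1$.

THEOREM 2. *A symmetric matrix that generates $E$ exists only if $E$ is admissible, and it has condition number at least $K$. Conversely, every admissible curve is generated by a symmetric tridiagonal matrix of condition number at most $4K+3$. If $E$ has the form $F_1,F_1,F_2,F_2,\dots,F_p,F_p$, the value $K$ is attained.*

*Proof.* Let $A$ generate $E$. By Lemma 1(c), the residuals of one parity are $A^2$-orthogonal. They are therefore distinct, so $D_k=\|r_k-r_{k+2}\|^2>0$. Lemma 3 with $M=A^2$ gives $\operatorname{cond}A\ge K$.

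For the converse, put $D_0=\infty$ and

$$v_k=\max\{D_{k-1}^{-1/2},D_k^{-1/2}\},\qquad w_k=(-1)^kv_k.\tag{3.2}$$

Write $a_k=1/v_k$. Then $z_k-z_{k+1}=(-1)^k(y_ka_k+y_{k+1}a_{k+1})$, with the second term absent for $k=n$. This is nonzero because $D_k>0$. So the matrix $J$ of (2.1) generates $E$. We estimate it and its inverse.

In (2.1), terms of equal parity have disjoint supports and the same sign. Thus $J$ is a difference of two positive semidefinite block diagonal matrices, and $\|J\|$ is at most the largest norm of a single term. The last term has norm $1$, since $a_n=y_n$. For $k<n$ the norm is

$$\frac{a_k^2+a_{k+1}^2}{y_ka_k+y_{k+1}a_{k+1}}.$$

This is at most $2$ exactly when $(a_k-y_k)^2+(a_{k+1}-y_{k+1})^2\le D_k$. Now $y_j\le a_j\le\sqrt{D_k}$ for $j=k,k+1$, and $y_k^2+y_{k+1}^2=D_k$. The left side is therefore at most $3D_k-2\sqrt{D_k}\,(y_k+y_{k+1})\le D_k$. Hence $\|J\|\le2$.

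Next, $G(w)=T+T^t$, where the $k$th column of $T$ is $w_k(s_k+s_{k+1})/2$. Each column has entries of one sign, so in estimating $\|T^t\xi\|$ we may take a unit vector $\xi\ge0$. The numbers $t_k=(s_k,\xi)$ are then nonnegative and nonincreasing. Since $v_k^2\le D_{k-1}^{-1}+D_k^{-1}$,

$$\|T^t\xi\|^2\le\sum_k\frac{(t_k+t_{k+1})^2+(t_{k+1}+t_{k+2})^2}{4D_k}\le\sum_k\frac{(2t_k)^2+(t_k+t_{k+2})^2}{4D_k}.$$

When $k$ runs through one parity, (3.1) and Bessel's inequality give

$$\sum\frac{(t_k+t_{k+2})^2}{D_k}\le K^2,\qquad\sum\frac{(t_k-t_{k+2})^2}{D_k}\le1.$$

Hence $\sum(2t_k)^2/D_k\le(K+1)^2$ over that parity. Adding the two parities gives $\|T\|^2\le\frac12((K+1)^2+K^2)$. Therefore

$$\|G(w)\|\le\sqrt{(2K+1)^2+1}\le2K+\tfrac32,\tag{3.3}$$

and $\operatorname{cond}J\le4K+3$.

For the last assertion, let $M$ be the matrix that Theorem 1 provides for $F$, and let $s$ be its initial residual. Take $A=\operatorname{diag}(M^{1/2},-M^{1/2})$ and let $r_1$ consist of two copies of $s/\sqrt2$. The even and odd parts of a polynomial $P$ contribute orthogonal vectors to $P(A)r_1$. The minimizing polynomials are therefore even, and $A$ generates $E$. Its condition number is $\|X(F)\|=K$. This proves Theorem 2.

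The criterion can be stated without matrix norms.

THEOREM 3. *A curve generated by a symmetric matrix of condition number $\kappa$ satisfies* (1.4) *for $1\le k\le n$. Conversely, an admissible curve that satisfies these inequalities for some $\kappa\ge1$ is generated by a symmetric matrix of condition number at most $8\kappa+7$.*

*Proof.* Let $H^2$ be the largest value of the left side of (1.4). By Theorem 2 it is enough to show that

$$2H\le K-K^{-1},\qquad K\le1+4H.\tag{3.4}$$

Let $X=X(F)$, where $F$ is one of the two subsequences. The submatrix with rows $l>i$ and columns $j\le i$ has rank one and norm $2(F_{i+1}\sum_{j\le i}1/\delta_j)^{1/2}$. Since $(X^t)^{-1}$ is upper triangular, it is also a submatrix of $X-(X^t)^{-1}$. The singular values of that matrix are $|\sigma-\sigma^{-1}|$, where $\sigma$ runs through those of $X$. Lemma 3 now gives the first inequality. The second is (2.3) applied to $X-I$.

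Keeping only the term $j=k-2$ in (1.4) gives the familiar bound $\|r_k\|/\|r_{k-2}\|\le(\kappa^2-1)/(\kappa^2+1)$. The full sum shows that slow steps are rare as well as isolated. Apply (1.4) at $k$ and at $k-1$. It follows that, among the indices $j\le k-2$ with $E_j\le2E_k$, at most $\eta\kappa^2$ can satisfy $E_j-E_{j+2}\le\eta E_j$.

This information is not contained in the Chebyshev bounds, even when they are imposed on every stretch of the curve. These bounds read

$$E_j\ge E_{j+2L}\cosh^2\big(2L\operatorname{artanh}\kappa^{-1}\big)\qquad(j,L\ge1).\tag{3.5}$$

For an integer $p\ge1$, let $F$ have length $2p+1$, end with $F_{2p+1}=1$, and have decrements before that equal alternately to $p^{-2}$ and $p^{-1}$. Let $E$ repeat each term of $F$ twice. Whenever $j+L\le2p+1$, we have $F_j\le3$ and $F_j-F_{j+L}\ge L^2/(6p^2)$. Hence $F_j/F_{j+L}\ge1+L^2/(18p^2)$, which implies (3.5) with $\kappa=10p$. But $H^2\ge p^3$, so every symmetric matrix that generates $E$ has condition number at least $2p^{3/2}$.

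**4. A prescribed number of negative eigenvalues.** The construction (3.2) gives about half of the eigenvalues a negative sign. We now allow only $m$ of them. Let $\kappa_m(E)$ be the infimum of the condition numbers of the symmetric matrices that generate $E$ and have at most $m$ negative eigenvalues. In this section $E$ is strictly decreasing, and $y\psi$ denotes the vector with entries $y_j\psi_j$.

DEFINITION. Let $S\subset\{1,\dots,n\}$. An index $i$ is *regular* if $1\le i<n$ and neither $i$ nor $i+1$ belongs to $S$. Put $h_i=1/\Delta_i$ for regular $i$, and $h_i=0$ otherwise. Let $\mathcal F(S)$ be the set of sequences $\psi_0,\dots,\psi_n$ with

$$\psi_0=0,\qquad\psi_k-\psi_{k-1}=h_{k-1}+h_k\quad(k\notin S).$$

Put

$$V_i(S)=\min_{\psi\in\mathcal F(S)}\sum_{j=1}^i\Delta_j\psi_j^2,\qquad\Lambda_m^2=\min_{|S|\le m}\ \max_{1\le i\le n}E_iV_i(S).\tag{4.1}$$

The set $S$ divides $\{0,\dots,n\}$ into *blocks* of consecutive indices, a new block starting at each element of $S$. A member of $\mathcal F(S)$ is a sawtooth. It is fixed on the first block and is determined up to an additive constant on each of the others. Thus $V_i(S)$ is an explicit sum for the first block plus a weighted variance for each later block.

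THEOREM 4. *For every strictly decreasing curve and every $m\ge0$,*

$$\max\{K,\tfrac12\Lambda_m\}\le\kappa_m(E)\le504\,(K+\Lambda_m).$$

We need one elementary fact.

LEMMA 4. *Let $\psi$ and $\Gamma$ be sequences on a finite interval of integers, with $\Gamma$ and $\psi-\Gamma$ nondecreasing. Then there is a constant $\lambda$ with $|\Gamma_k+\lambda|\le|\psi_k|$ for all $k$.*

*Proof.* Consider the closed intervals with endpoints $-\Gamma_k$ and $\psi_k-\Gamma_k$. One family of endpoints is nonincreasing in $k$ and the other is nondecreasing, so no interval lies wholly to one side of another. Hence they have a common point $\lambda$. Then $\Gamma_k+\lambda$ lies between $0$ and $\psi_k$.

*Proof of Theorem* 4. Let $A$ generate $E$ and have at most $m$ negative eigenvalues. Pass to the matrix $J$ of Lemma 1(a), scale it so that $\|J\|=1$, and represent it as in Lemma 2(b). Let $S=\{k:\gamma_k<0\}$, so that $|S|\le m$.

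If $i$ is regular, (2.2) and $J_{ii}\le1$ show that $\gamma_i$ and $\gamma_{i+1}$ are both at least $1/\Delta_i$. Hence $2\gamma_k\ge h_{k-1}+h_k$ for $k\notin S$. Applying Lemma 4 to $2\psi$ on each block gives $\psi'\in\mathcal F(S)$ with $|\psi'|\le2|\psi|$. By (2.4),

$$\Lambda_m\le2N(y\psi)\le2\|J^{-1}\|\le2\operatorname{cond}A.$$

Together with Theorem 2 this proves the lower bound.

For the upper bound, start from a set $S$ that attains the minimum in (4.1).

*Step* 1. *There is $\psi\in\mathcal F(S)$ with $N(y\psi)\le\sqrt6\,\Lambda_m$.*

Consider a block other than the first, with initial index $a$. Let $a'$ be its last index with $E_{a'}\ge E_a/2$. Choose the additive constant on this block so that $\sum_{j=a}^{a'}\Delta_j\psi_j=0$.

Let $i\ge a'$ belong to the block. Let $\lambda$ minimize $\sum_{j=a}^i\Delta_j(\psi_j+\lambda)^2$, and call the minimum $V$. Then

$$\sum_{j=a}^i\Delta_j\psi_j^2=V+\lambda^2\sum_{j=a}^i\Delta_j,\qquad V\ge\lambda^2\sum_{j=a}^{a'}\Delta_j.$$

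If $i=a'$, then $\lambda=0$. If $i>a'$, then $\sum_{j=a}^{a'}\Delta_j>E_a/2\ge\frac12\sum_{j=a}^i\Delta_j$. In both cases $\sum_{j=a}^i\Delta_j\psi_j^2\le3V$.

Now let $i$ be arbitrary. Put $i'=a'$ if $i$ precedes the index $a'$ of its own block, and $i'=i$ otherwise. Summing over the blocks gives $\sum_{j\le i}\Delta_j\psi_j^2\le3V_{i'}(S)$. Since $E_i\le2E_{i'}$, the claim follows.

*Step* 2. *We may assume that $S$ contains no two consecutive integers.*

Say that $k$ *marks* the indices $k-1$ and $k$. Build a set $S'$ from left to right as follows. If $i<n$ is the least index marked by $S$ and not yet by $S'$, put $i+1$ into $S'$. The indices $i$ so selected differ by at least $2$, so no element of $S$ marks two of them. Hence $|S'|\le|S|$, and $S'$ has no consecutive elements. Every index that is regular for $S'$ is regular for $S$.

If a block of $S'$ lies within a block of $S$, Lemma 4 replaces $\psi$ there by a sequence that has the increments required for $S'$ and is nowhere larger in modulus. Any other block of $S'$ contains $k-1$ and $k$ for some $k\in S$. Then $k\notin S'$, so the marking property forces $k-1\in S'$, and either $k=n$ or $k+1\in S'$. The block is therefore $\{k-1,k\}$, neither index is regular for $S'$, and we may take the sequence to be zero there.

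This gives a member of $\mathcal F(S')$ that still satisfies the bound of Step 1. We rename the set $S$ and the sequence $\psi$.

*Step* 3. *Construction of the matrix.*

Call the elements of $S$ *valleys*, and call the other nonregular indices in $\{1,\dots,n\}$ *peaks*. The *neighbors* of $i$ are those of $i\pm1$ that lie in $\{1,\dots,n\}$. The numbers $v_i$ of (3.2) satisfy

$$v_i\le\frac1{y_i},\qquad v_n=\frac1{y_n},\qquad v_i\ge\frac1{\sqrt{y_i^2+y_j^2}}\quad\text{for each neighbor }j.\tag{4.2}$$

Let $f_i=y_i|\psi_i|+v_i$. Let $f_i^*$ be the largest $f_j$ over the neighbors with $y_j>y_i$, or zero if there is none. Put

$$g_i=\max\{f_i,\ \min\{1/y_i,\ f_i^*\}\}.$$

Define $\phi_0=0$ and $\phi_i=\psi_i$ at regular indices. At the other indices put $\phi_i=\pm(|\psi_i|+g_i/y_i)$, with the plus sign at peaks and the minus sign at valleys. Let $\gamma_k=\phi_k-\phi_{k-1}$.

If $k\in S$, then $k$ is a valley and $k-1$ is a peak or zero. If $k\notin S$, then $k$ is not a valley and $k-1$ is not a peak. It follows that $\gamma_k<0$ exactly when $k\in S$, and that

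$$|\gamma_k|\ge\eta_{k-1}+\eta_k.\tag{4.3}$$

Here $\eta_0=0$, $\eta_i=1/\Delta_i$ for regular $i$, and $\eta_i=g_i/y_i$ otherwise. By Lemma 2(b), the matrix $J=G(y\phi)^{-1}$ generates $E$ and has $|S|\le m$ negative eigenvalues.

*Step* 4. *We have $\|J\|\le9$.*

For every $i\ge1$ we have $\eta_i\ge v_i/y_i$. By (4.2) and (4.3), for $k\ge2$,

$$|\gamma_k|\,y_{k-1}y_k\ge v_{k-1}y_k+v_ky_{k-1}\ge1.$$

So the off-diagonal entries have modulus at most $1$. For the diagonal entries there are two cases.

*Case* 1. The index $i$ is regular, or $g_iy_i\ge1/\sqrt2$. By (4.2) this includes $i=n$. Then $\eta_i\ge1/(\sqrt2\,\Delta_i)$, and (2.2) and (4.3) give $|J_{ii}|\le2\sqrt2$.

*Case* 2. The index $i$ is not regular and $g_iy_i<1/\sqrt2$. Since $g_i\ge v_i$, (4.2) shows that every neighbor $j$ has $y_j>y_i$. Since $g_i<1/y_i$, we also have $g_i\ge f_i^*\ge f_j$. Moreover $1/y_j\le\sqrt2\,v_j\le\sqrt2\,f_j$, so $g_j\le\sqrt2\,f_j$. Therefore

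$$|\phi_j|\le\frac{f_j+g_j}{y_j}\le(2+\sqrt2)f_j^2\le(2+\sqrt2)g_i^2.$$

By (4.3), $\Delta_i|\gamma_i\gamma_{i+1}|\ge g_i^2$. Consequently

$$|J_{ii}|=\frac{|\phi_{i+1}-\phi_{i-1}|}{\Delta_i|\gamma_i\gamma_{i+1}|}\le4+2\sqrt2<7.$$

Every absolute row sum of $J$ is thus at most $9$.

*Step* 5. *We have $\|J^{-1}\|\le56(K+\Lambda_m)$.*

Put $i'=i+1$ if $i<n$ and $y_{i+1}>y_i$, and $i'=i$ otherwise. Then $E_i\le2E_{i'}$ and $\sum_{j\le i}(f_j^*)^2\le2\sum_{j\le i'}f_j^2$. Hence $N(f^*)\le2N(f)$. Since $y_i|\phi_i|\le2f_i+f_i^*$, we get $N(y\phi)\le4N(f)$.

By (2.4) and (3.3), $N(v)\le2K+\frac32$. Using (2.4) once more,

$$\|J^{-1}\|\le16N(f)\le16\big(\sqrt6\,\Lambda_m+2K+\tfrac32\big)\le56(K+\Lambda_m).$$

Steps 4 and 5 give the upper bound of Theorem 4.

**5. Application to constrained minimization problems.** The special form (1.3) restricts the possible curves only through the number of negative eigenvalues.

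THEOREM 5. *Let $E$ be a curve. Consider all problems* (1.2) *with $m$ independent constraints and any number of unknowns for which the method, from some starting point, produces $E$. The infimum of the condition numbers of their matrices* (1.3) *is $\kappa_m(E)$. If $m\ge\lfloor n/2\rfloor$, this is also the infimum over all symmetric matrices that generate $E$.*

*Proof.* The matrix (1.3) is congruent to $\operatorname{diag}(Q,-BQ^{-1}B^t)$, so it has exactly $m$ negative eigenvalues.

Conversely, let $J$ generate $E$ and have at most $m$ negative eigenvalues. Adjoin copies of the eigenvalue $-\|J\|$ until there are exactly $m$. Adjoin also $m$ copies of an eigenvalue $\mu>\|J\|$. Extend $r_1$ by zeros, so that the curve is unchanged. Pair each negative eigenvalue $-\nu$ with a copy of $\mu$. The matrix $\operatorname{diag}(\mu,-\nu)$ is orthogonally similar to

$$\begin{bmatrix}\mu-\nu&\sqrt{\mu\nu}\\ \sqrt{\mu\nu}&0\end{bmatrix}.$$

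After a permutation, the enlarged matrix therefore has the form (1.3), with $Q$ diagonal and positive and $B$ of rank $m$. Take the transformed $r_1$ as right side and start at zero. The condition number is at most $\mu\|J^{-1}\|$, which tends to $\operatorname{cond}J$ as $\mu\downarrow\|J\|$.

For the last assertion, take $J$ as in Lemma 1(a). The matrices $J$ and $-J$ generate the same curve, and one of them has at most $\lfloor n/2\rfloor$ negative eigenvalues.

We now evaluate the formula for convergence at a steady rate.

THEOREM 6. *Let $0<\varepsilon\le\frac12$ and $n\ge1/\varepsilon$, and let $E$ be the curve of length $n$ with $E_k=(1-\varepsilon)^{k-1}$. For every $m\ge0$, the ratio of $\kappa_m(E)$ to the quantity* (1.5) *lies between two positive absolute constants.*

*Proof.* Write (1.5) as $L/\varepsilon$, and let $c_1,c_2,\dots$ denote positive absolute constants.

We have $D_j\ge\varepsilon E_j$ for all $j\le n$, so $H\le1/\varepsilon$. In (1.4) with $k=n$, each of the first $\lfloor(1/\varepsilon-1)/2\rfloor$ terms contributes at least $1/(8\varepsilon)$ to the left side. By (3.4) and $K\ge1$, it follows that $c_1/\varepsilon\le K\le5/\varepsilon$.

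For the upper bound, choose $S$ to divide $\{1,\dots,n\}$ into at most $m+1$ intervals, each of length at most $\lceil n/(m+1)\rceil$. Let $\psi\in\mathcal F(S)$ vanish at the start of each block. Since $h_j\le1/(\varepsilon E_j)$, we get $0\le\psi_j\le4L/(\varepsilon E_j)$. Also $E_i\sum_{j\le i}\Delta_j/E_j^2\le2$. Hence $\Lambda_m^2\le32L^2/\varepsilon^2$, and Theorem 4 applies.

For the lower bound we may assume $L\ge12$, since otherwise $K$ suffices. Let $|S|\le m$ and $\ell=\lfloor1/\varepsilon\rfloor$. There are at least $n/(2\ell)$ disjoint intervals of $\ell$ indices in $\{1,\dots,n\}$. One of them is cut by $S$ into $p\le1+2m\ell/n$ pieces, and then $\ell/p\ge L/4\ge3$. Let $i$ be its last index. Throughout this interval, $E_i\le E_j\le4E_i$ and $\Delta_j\ge\varepsilon E_i$.

In a piece with $\lambda\ge3$ indices, the interior indices are regular. Every increment of a sequence $\psi\in\mathcal F(S)$ within the piece is therefore at least $1/(4\varepsilon E_i)$. Whatever the additive constant, the piece contributes at least

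$$\varepsilon E_i\cdot\frac{\lambda^3-\lambda}{12}\cdot\frac1{(4\varepsilon E_i)^2}\ \ge\ \frac{c_2(\lambda^3-8)}{\varepsilon E_i}$$

to $V_i(S)$. The last expression is trivially a lower bound for shorter pieces as well. Summing and using convexity,

$$E_iV_i(S)\ge\frac{c_2}{\varepsilon}\Big(\frac{\ell^3}{p^2}-8p\Big)\ge c_3\frac{L^2}{\varepsilon^2}.$$

Thus $\Lambda_m\ge\sqrt{c_3}\,L/\varepsilon$, and Theorem 4 completes the proof.

With at most about $\varepsilon n$ constraints, then, this curve needs a condition number of order $\varepsilon^{-2}$, just as it does for an unconstrained problem. For small $\varepsilon$, the order $\varepsilon^{-1}$ permitted by (3.5) is reached only when the number of constraints is at least proportional to the number of steps.

We close with two remarks. The first is that the lower bounds in Theorems 2 and 3 use only the inner products of the residuals involved. They remain valid when $E_1,\dots,E_n$ is merely the beginning of a longer run. The residual norms observed so far thus give a lower bound $K$ for the condition number, and no bound based on those norms alone can exceed $4K+3$.

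The second concerns what has not been settled. The lower bound $K$ is attained for the curves described at the end of Theorem 2, but we have not determined the best constants in the upper bounds. In particular, the constant in Theorem 4 is crude. That theorem is proved only for strictly decreasing curves, although its constants are uniform as steps approach singularity.
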